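# Sharp Convergence Thresholds for Alternating SAOR Formats and Projected SSOR for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** - Han, Yuan and Jiang introduced two SAOR formats for the linear complementarity problem, a forward and a backward projected sweep. We study the method that alternates them, with relaxation parameter $\alpha$ and acceleration parameter $\gamma$, for an $H_+$-matrix whose absolute Jacobi matrix has spectral radius $\rho_J$. For $1<\gamma=\alpha<2$ the method is projected SSOR. We prove that it converges from every initial vector if $\rho_J\alpha^2\le 1+(\alpha-1)^2$. This is the Neumaier–Varga domain for linear systems, and it improves the bound $\alpha<2/(1+\rho_J)$. For $0<\alpha\le1$ and $\gamma\ge0$ we find an explicit threshold for $\rho_J$ below which the method converges locally. The convergence is global, except possibly in a region where $1<\gamma<4/3$ and $\rho_J\ge3/4$. Cycles for $M$-matrices show that neither threshold can be raised.

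**Index Terms** - SAOR method, projected SSOR, linear complementarity problem, $H$-matrix, convergence domain

## I. INTRODUCTION

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $z$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0.\tag{1.1}$$

Write $M=D-L-U$, with $D$ diagonal and positive, $L$ strictly lower triangular and $U$ strictly upper triangular. Put $J=D^{-1}(L+U)$ and $\rho_J=\rho(|J|)$.

Mangasarian [1] introduced projected SSOR for symmetric problems, and Ahn [2] analyzed projected sweeps for nonsymmetric ones; see the survey [3]. Ahn's argument bounds the error entrywise by a nonnegative comparison matrix. For SOR sweeps with parameter $\alpha$ it gives convergence when $\alpha<2/(1+\rho_J)$. This is exactly the range in which the comparison matrix of a sweep is convergent [4, Theorem 5.2], and we know of no larger range for projected SSOR on general $H_+$-matrices.

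More is known for linear systems. Alefeld and Varga [5] obtained the same bound for SSOR. Neumaier and Varga [6] then found the exact domain for $H$-matrices: $0<\alpha<2$ if $\rho_J\le1/2$, and $0<\alpha<2/(1+\sqrt{2\rho_J-1})$ otherwise. Hadjidimos and Neumann [7] treated its boundary. These results concern eigenvalues, so they do not control a projected iteration far from the solution. The two-parameter SAOR method for linear systems is due to Hadjidimos and Yeyios [8].

Han, Yuan and Jiang [9] proposed two SAOR formats for (1.1); see also [10]. Each format sweeps in one direction only, and they analyze each separately. We ask how far the parameters can be pushed when the two formats are applied in turn, as in a symmetric method.

We answer this with one threshold $\nu^*$ for $\rho_J$, defined in (2.3).

- For projected SSOR, the whole Neumaier–Varga domain survives the projection, boundary included (Theorem 3.2).
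- For $0<\alpha\le1$, which is the range of [9], the method converges locally whenever $\rho_J<\nu^*$. It converges globally outside an explicit exceptional region (Theorem 4.2). We have not found this threshold in the literature even for linear systems.
- In both cases $\nu^*$ cannot be raised (Theorem 5.1).

The proofs measure the entire history of each coordinate in an $\ell_2$ norm, and then combine the coordinates by a small-gain argument. The sign inequalities used for the projection are instances of the multiplier idea of Zames and Falb [11] and of Willems and Brockett [12]. Testing SSOR on cyclic matrices goes back to [6, 13].

Inequalities, absolute values and $x_+=\max\{x,0\}$ are taken entrywise. For real sequences indexed by the integers, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell_2$. We write $(Sx)_k=x_{k-1}$ and $\nabla=I-S$.

**Definition 1.** A matrix $M$ with positive diagonal is an $H_+$-matrix if $\rho_J<1$. It is an $M$-matrix if also $J\ge0$. These agree with the usual definitions [14].

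**Lemma 1.1.** If $M$ is an $H_+$-matrix, then (1.1) has a unique solution $z^*$, which is a Lipschitz function of $q$.

**Proof.** Problem (1.1) is equivalent to $z=(Jz-D^{-1}q)_+$. This map is a contraction in a weighted maximum norm. ∎

**Lemma 1.2.** If a stationary iteration satisfies $\sum_{k\ge0}\|z^k-z^*\|^2\le C\|z^0-z^*\|^2$ for every $z^0$, then $\|z^k-z^*\|^2\le C(1-1/C)^k\|z^0-z^*\|^2$.

**Proof.** Apply the hypothesis at $z^k$. Each tail of the series is then at most $1-1/C$ times the preceding tail. ∎

## II. THE ALTERNATING SAOR METHOD FOR LCP(M,q)

### Format III (alternating SAOR method)

Step 1: Choose $z^0\in R^n$, $\alpha>0$ and $\gamma\ge0$, and set $k=0$.

Step 2: Compute, in increasing and then in decreasing order of the indices,

$$h^k=\big(z^k-D^{-1}\{-\gamma Lh^k+[\alpha M+\gamma L]z^k+\alpha q\}\big)_+,$$

$$z^{k+1}=\big(h^k-D^{-1}\{-\gamma Uz^{k+1}+[\alpha M+\gamma U]h^k+\alpha q\}\big)_+.$$

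Step 3: Increase $k$ by one and return to Step 2.

Row scaling does not change the iterates, so we assume $D=I$ from now on. With $c=1-\alpha$ and $\delta=\gamma-\alpha$, Step 2 becomes

$$h^k=\big(cz^k+L(\gamma h^k-\delta z^k)+\alpha Uz^k-\alpha q\big)_+,\tag{2.1}$$

$$z^{k+1}=\big(ch^k+\alpha Lh^k+U(\gamma z^{k+1}-\delta h^k)-\alpha q\big)_+.\tag{2.2}$$

We consider two families of parameters:

$$\text{(P1)}\quad 1<\gamma=\alpha<2,\qquad\qquad\text{(P2)}\quad 0<\alpha\le1,\ \ \gamma\ge0.$$

**Definition 2.** If $\gamma\le1$, let $\nu^*=1$. If $\gamma>1$, let $\nu^*$ be the root in $(0,1)$ of

$$\gamma\nu(1+m)=1+m^2,\qquad m=1-\alpha+\alpha\nu.\tag{2.3}$$

For $\gamma>1$, the function $1+m^2-\gamma\nu(1+m)$ is concave in $\nu$, positive at $0$ and negative at $1$. So the root is unique, and the function is nonnegative on $[0,\nu^*]$.

### Remark

(1) With $\alpha=\omega(2-\omega)$ and $0<\omega<2$, the sweeps (2.1) and (2.2) are Formats I and II of [9]. These parameters lie in (P2).

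(2) In (P1), Format III is projected SSOR and $\nu^*=[1+(\alpha-1)^2]/\alpha^2$.

(3) In (P1), the comparison matrices of the sweeps are $(I-\alpha|L|)^{-1}((\alpha-1)I+\alpha|U|)$ and its analogue with $L$ and $U$ exchanged. If $\alpha\ge2/(1+\rho_J)$, both map a Perron vector $x$ of $|J|$ to a vector $\ge x$. Hence their product cannot prove convergence there.

## III. CONVERGENCE ANALYSIS FOR PROJECTED SSOR

We first bound the increments of one coordinate in terms of the increments of its inputs.

**Lemma 3.1.** Let $0<\beta<1$ and $\sigma=(1+\beta^2)/(1+\beta)$, and let $P$ be the projection onto a closed interval. Suppose that

$$h_k=P(A_k+B_k-\beta y_k),\qquad y_{k+1}=P(A_k+B_{k+1}-\beta h_k)$$

for all integers $k$. Assume that all four sequences are constant for large negative $k$, and that $A,B$ are constant for large positive $k$. Then

$$\sigma\max\{\|\nabla h\|,\|\nabla y\|\}\le\|\nabla A\|+\|\nabla B\|,\tag{3.1}$$

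$$\|\nabla h\|\le2\|\nabla A\|+\|\nabla B\|.\tag{3.2}$$

**Proof.** Note that $\beta<\sigma<1$. The sequences $h,y$ converge geometrically, so they are bounded and have summable differences. The hypotheses are preserved when $(h,y,A,B)$ is replaced by $(y,Sh,B,SA)$. It therefore suffices to prove (3.1) for $h$, together with $\|\nabla y\|\le\|\nabla A\|+2\|\nabla B\|$.

Put

$$w_k=h_k-(A_k+B_k-\beta y_k),\quad \Delta_k=B_{k+1}-B_k,\quad a_k=\beta y_k+(1-\beta)h_k.$$

Since $h_k$ is a projection and every $h_j$ lies in the interval,

$$w_k(h_k-h_j)\le0\quad\text{for all } j,k.\tag{3.3}$$

The second recursion reads $y_{k+1}=P(a_k+\Delta_k-w_k)$. As $a_k$ lies in the interval, there is $\theta_k\in[0,1]$ with $y_{k+1}=a_k+\theta_k(\Delta_k-w_k)$.

Let $R=\sum_{j\ge0}\beta^jS^j$. Then $y=SR[(1-\beta)h+\theta(\Delta-w)]$, where products of sequences are pointwise. Substituting into $A+B=h+\beta y-w$ and using $\beta SR=R-I$, we get

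$$A+B-\beta SR(\theta\Delta)=[\beta I+(1-\beta)R]h-R(\theta w)-(1-\theta)w.\tag{3.4}$$

Apply $\nabla$ to (3.4) and take the inner product with $f=\nabla h$. Direct expansion gives

$$(\nabla^*f)_k=(h_k-h_{k-1})+(h_k-h_{k+1}),$$

$$(R^*\nabla^*f)_k=(h_k-h_{k-1})+(1-\beta)^2\sum_{j\ge1}\beta^{j-1}(h_k-h_{k+j}).$$

By (3.3), both $\langle f,\nabla R(\theta w)\rangle$ and $\langle f,\nabla((1-\theta)w)\rangle$ are nonpositive. With $g=S^{-1}f$ and $\nabla B=S\Delta$, it follows that

$$\langle f,[\beta I+(1-\beta)R]f\rangle\le\langle f,\nabla A\rangle+\langle g,\Delta-\beta\nabla R(\theta\Delta)\rangle.\tag{3.5}$$

The operator $V=(\beta I-S)R$ is unitary, since its symbol has modulus one. With $\kappa=\beta/(1+\beta)<1/2$,

$$(1-\beta)R=(1-\kappa)I-\kappa V,\qquad \beta\nabla R=\kappa(I+V).$$

Put $d=g-V^*g$. Then (3.5) becomes

$$\sigma\|f\|^2+\tfrac\kappa2\|d\|^2\le\langle f,\nabla A\rangle+\langle(1-2\kappa\theta)g+\kappa\theta d,\ \Delta\rangle.$$

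Convexity of the square gives $((1-2\kappa\theta_k)g_k+\kappa\theta_kd_k)^2\le g_k^2+\frac\kappa2d_k^2$. Setting $F^2=\|f\|^2+\frac\kappa2\|d\|^2$ and using $\sigma<1$, we obtain

$$\sigma F^2\le\langle f,\nabla A\rangle+F\|\nabla B\|.\tag{3.6}$$

Since $\|f\|\le F$, this proves (3.1) for $h$.

Inequality (3.6) also gives $2\langle f,\nabla A\rangle\ge\sigma\|f\|^2-\|\nabla B\|^2/\sigma$. Because $\beta<\sigma$, it follows that

$$\|\nabla A-\beta f\|^2\le\|\nabla A\|^2+\|\nabla B\|^2.$$

As $P$ is nonexpansive, $\|\nabla y\|\le\|\nabla A-\beta f\|+\|\nabla B\|\le\|\nabla A\|+2\|\nabla B\|$. ∎

**Theorem 3.2.** Let $M$ be an $H_+$-matrix, let $1<\gamma=\alpha<2$, and suppose that

$$\rho_J\,\alpha^2\le1+(\alpha-1)^2.\tag{3.7}$$

Then, for every $q$ and $z^0$, Format III converges geometrically to $z^*$.

**Proof.** Put $\beta=\alpha-1$, so that (3.7) reads $\alpha\rho_J/\sigma\le1$. Fix $K\ge1$, let $\varepsilon=\|h^0-z^0\|_\infty$, and define vectors $H,Y,Z$ by

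$$H_i^2=\sum_{k=1}^K(h_i^k-h_i^{k-1})^2,\quad Y_i^2=\sum_{k=1}^K(z_i^k-z_i^{k-1})^2,\quad Z=\alpha(|L|H+|U|Y).$$

Constants in $O(\cdot)$ below depend only on $M$ and $\alpha$.

For coordinate $i$, take $A_k=\alpha(Lh^k-q)_i$ and $B_k=\alpha(Uz^k)_i$ for $1\le k\le K$, and keep both constant after $K$. For $k\le0$, take

$$A_k=\alpha(Lh^0-q)_i,\quad B_k=\alpha(Uz^0)_i+\beta(h_i^0-z_i^0),\quad h_k=y_k=h_i^0.$$

The recursion of Lemma 3.1 holds for these initial values, and it produces $h_k=h_i^k$ and $y_k=z_i^k$ for $1\le k\le K$. Moreover, $\|\nabla A\|\le\alpha(|L|H)_i$ and $\|\nabla B\|\le\alpha(|U|Y)_i+\varepsilon$. Hence

$$H,\,Y\le\sigma^{-1}Z+O(\varepsilon),\qquad H\le Z+\alpha\sigma^{-1}|L|Z+O(\varepsilon).\tag{3.8}$$

Let $E$ be the diagonal zero–one matrix marking the smallest index in each strongly connected component of the graph of $|J|$. Use the second bound of (3.8) for the marked entries of $H$, and the first bound everywhere else. This gives $Z\le TZ+O(\varepsilon)$, where

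$$T=\frac\alpha\sigma\big(|J|-(1-\sigma)|L|E+\alpha|L|E|L|\big)\ge0.$$

The matrix $T$ is block triangular with respect to the components. The term $|L|E|L|$ contributes nothing to its diagonal blocks, since a marked index has no smaller index in its own component. Each diagonal block is thus the corresponding block of $\alpha|J|/\sigma$ with its first column multiplied by $\sigma<1$. Such a block is either zero or irreducible, so the Perron–Frobenius theorem gives $\rho(T)<1$.

Consequently $Z$ and $Y$ are $O(\varepsilon)$, uniformly in $K$. A sweep is Lipschitz and fixes $z^*$, so

$$\sum_{k\ge0}\|z^{k+1}-z^k\|^2=O(\|z^0-z^*\|^2).\tag{3.9}$$

It remains to bound the error by the step. Subtracting (2.1) from (2.2) gives $|z^{k+1}-h^k|\le\beta|h^k-z^k|+\alpha|U||z^{k+1}-z^k|$. Therefore

$$(1-\beta)|h^k-z^k|\le(I+\alpha|U|)|z^{k+1}-z^k|.$$

By (2.1), $h^k$ solves the LCP with $q$ replaced by $q-\alpha^{-1}(cI+\alpha U)(z^k-h^k)$. Lemma 1.1 now gives $\|z^k-z^*\|=O(\|z^{k+1}-z^k\|)$. The theorem follows from (3.9) and Lemma 1.2. ∎

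**Corollary 3.3.** Let $M$ be an $H_+$-matrix. Projected SSOR converges from every initial vector for all $0<\alpha<2$ if $\rho_J\le1/2$, and for all $0<\alpha\le2/(1+\sqrt{2\rho_J-1})$ if $\rho_J>1/2$.

**Proof.** Inequality (3.7) is equivalent to $(2\rho_J-1)\alpha^2\le(2-\alpha)^2$. The case $\alpha\le1$ is classical, and is also contained in Theorem 4.2. ∎

**Remark.** The proof of Theorem 3.2 applies unchanged when the orthant is replaced by any product of closed intervals.

## IV. CONVERGENCE ANALYSIS FOR $0<\alpha\le1$

Fix $0<\nu<1$, and put

$$b=\alpha\nu,\quad m=c+b,\quad p=\frac{1-m}{1+m},\quad \Gamma=\frac{1+m^2}{\nu(1+m)},\quad \lambda=\Gamma-1,\quad \chi=\sqrt{\lambda/\Gamma}.$$

Then $0\le c<m<1$, and

$$\nu\Gamma=m+p=1-mp,\qquad \lambda b=p(1+cm)>0.\tag{4.1}$$

We will use the condition

$$\lambda\ge\min\{c,(1+c)/6\}.\tag{4.2}$$

It implies

$$(c-\lambda)_+^2\le c\lambda(1+\lambda).\tag{4.3}$$

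Indeed, it suffices to check $\lambda=(1+c)/6<c$. There $c>1/5$, and the right side exceeds the left by $(1-c)(16c-c^2-1)/36\ge0$.

Define a norm $\Phi$ on $R^2$ from the ellipses $s^2+\lambda t^2\le1$ and $\lambda s^2+t^2\le1$. Its unit ball is their intersection if $\lambda\le1$, and their convex hull if $\lambda>1$. This norm is symmetric, monotone in $|s|$ and $|t|$, and at least $\max\{|s|,|t|\}$. For $\lambda>1$ and $s,t\ge0$,

$$\Phi(s,t)=\begin{cases}\sqrt{s^2+\lambda t^2},&\lambda t\le s,\\ \sqrt{\lambda s^2+t^2},&\lambda s\le t,\\ \chi(s+t),&\text{otherwise},\end{cases}$$

and $\chi(s+t)\le\Phi(s,t)\le\sqrt{s^2+\lambda t^2}$. For pairs of sequences, put $N(f,g)=\Phi(\|f\|,\|g\|)$.

**Lemma 4.1.** Let $x^*,W\ge0$ satisfy $x^*W=0$, and let $\varphi(\xi)=\max\{\xi-W,-x^*\}$. Let $u,u'$ be finitely supported sequences. Let $h,y$ vanish for large negative $k$ and satisfy

$$h_k=\varphi(cy_k+u_k),\qquad y_{k+1}=\varphi(ch_k+u'_k).$$

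Assume that $W=0$ or that (4.2) holds. Then, for $0\le\gamma\le\Gamma$,

$$\nu N(\gamma h-\delta y,\ \alpha h)\le N(u,u'),\qquad \nu N(\alpha y,\ \gamma S^{-1}y-\delta h)\le N(u,u').\tag{4.4}$$

**Proof.** Exchanging the two half steps turns the first inequality into the second, so we prove the first. Put $s=\|u\|$ and $t=\|u'\|$. Since $|\varphi(\xi)|\le|\xi|$, the sequences $h,y$ are summable, and

$$\|h\|\le c\|y\|+s,\qquad \|y\|\le c\|h\|+t.\tag{4.5}$$

Hence $\alpha N(y,h)\le\Phi(s,t)$, which settles $\gamma=0$. The left side of (4.4) is convex in $\gamma$, so only $\gamma=\Gamma$ remains. Define the seminorm

$$\Psi(h,y)=\nu\big(\|\Gamma h-(\Gamma-\alpha)y\|^2+\lambda\alpha^2\|h\|^2\big)^{1/2}.$$

It suffices to prove $\Psi\le\Phi(s,t)$. For $\lambda>1$, the left side of (4.4) is at most $\Psi$. For $\lambda\le1$, it either equals $\Psi$ or is at most $\nu\sqrt\Gamma\,\alpha\|h\|$. The latter is at most $\max\{s,t\}$ by (4.5).

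*Step 1: estimates for arbitrary sequences.* For real numbers $h,y$, comparing coefficients with the help of (4.1) gives

$$((m+p)h-(p+c)y)^2+\lambda b^2h^2=(h-cy)^2+\frac{\lambda b}m(y^2-mch^2)-\frac{p(p+m\alpha)}m(y+mh)^2,$$

$$\frac bm(y^2-mch^2)=(y-ch)^2-\frac cm(y-mh)^2.$$

For sequences, put $v=h-cy$, $v'=S^{-1}y-ch$ and $d=S^{-1}y-mh$. Summing the first identity bounds $\Psi^2$ by $\|v\|^2+\frac{\lambda b}{m}(\|y\|^2-mc\|h\|^2)$. Apply the second identity first to the entries of $h,S^{-1}y$, and then to their norms. Since $c<m<1$, we get

$$\Psi^2\le\|v\|^2+\lambda\|v'\|^2-c\lambda\|d\|^2,\tag{4.6}$$

$$\Psi^2\le\|v\|^2+\lambda(\|y\|-c\|h\|)_+^2.\tag{4.7}$$

Call a nonnegative pair $(a,e)$ admissible if $\|v\|\le a$ and $\|y\|\le c\|h\|+e$. For such a pair and $0\le e_1\le e$, we claim that

$$\Psi\le\sqrt{a^2+\lambda e_1^2}+\frac{\chi(e-e_1)}{1+c}.\tag{4.8}$$

Write $y=c\,\mathcal Oh+\eta_1+\eta_2$, where $\mathcal O$ is a linear contraction of rank at most one, $\|\eta_1\|\le e_1$ and $\|\eta_2\|\le e-e_1$. Let $\bar y=(I-c^2\mathcal O)^{-1}\eta_2$ and $\bar h=c\bar y$. By (4.7), $\Psi(h-\bar h,y-\bar y)\le\sqrt{a^2+\lambda e_1^2}$. Since $\nu\Gamma\le1$,

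$$\Psi(\bar h,\bar y)=\nu\alpha\sqrt{\lambda(\lambda+c^2)}\,\|\bar y\|\le\frac{\chi\|\eta_2\|}{1+c}.$$

This proves (4.8). Taking $e_1=e$ if $\lambda\le1$, and $e_1=\min\{e,a/\lambda\}$ if $\lambda>1$, we obtain

$$\Psi\le\Phi(a,e)\quad\text{for every admissible pair.}\tag{4.9}$$

*Step 2: the projection.* If $\|v\|\le s$, then $(s,t)$ is admissible and we are done. This always happens when $W=0$, because then $v_k=\max\{u_k,-x^*-cy_k\}$ and the second entry is nonpositive.

Assume therefore that $W>0$ and $a:=\|v\|>s$. Put $e=\|v'\|$, so that $(a,e)$ is admissible. Now $x^*=0$ and $h,y\ge0$. Also $u-v=W-w$ and $u'-v'=W-w'$, where $w,w'\ge0$ and $w_kh_k=w'_ky_{k+1}=0$. It follows that

$$\langle u-v,\phi\rangle+\langle u'-v',\phi'\rangle\ge0\tag{4.10}$$

for all summable $\phi,\phi'$ with these properties:

- $\phi_k\le0$ whenever $h_k=0$;
- $\phi'_k\le0$ whenever $y_{k+1}=0$;
- $\sum_k(\phi_k+\phi'_k)\ge0$.

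*Step 3: the case $\lambda\le1$.* Put $\zeta=(c-\lambda)_+/\Gamma$, and take

$$\phi=v+\zeta Sd=h-(c-\zeta)y-\zeta mSh,\qquad \phi'=\lambda(v'+\zeta d).$$

The two sign conditions hold, and

$$\sum(\phi+\phi')=(1-\lambda c-\Gamma\zeta m)\sum h+(\lambda-c+\Gamma\zeta)\sum y\ge0.$$

Completing squares gives

$$s^2\ge a^2+2\langle u-v,\phi\rangle-\zeta^2\|d\|^2,$$

$$\lambda t^2\ge\lambda e^2+2\langle u'-v',\phi'\rangle-\lambda\zeta^2\|d\|^2.$$

By (4.3), $\Gamma\zeta^2\le c\lambda$. Adding the two inequalities and using (4.10) and (4.6), we obtain $\Psi^2\le s^2+\lambda t^2\le\Phi(s,t)^2$.

*Step 4: the case $\lambda>1$.* Take $(\phi,\phi')=(v,cv')$, whose total sum is $(1-c^2)\sum h$. Then (4.10) gives $a(a-s)\le ce(t-e)$. Thus $c>0$, $0<e<t$, and

$$a^2+\mu e^2\le as+\mu et\quad\text{for all }\mu\ge c.\tag{4.11}$$

The gradient of $\Phi$ at $(a,e)$ is a positive multiple of $(a,\mu e)$, where $\mu$ is the point of $[1/\lambda,\lambda]$ nearest to $a/e$. If $\mu\ge c$, convexity and (4.11) give $\Phi(a,e)\le\Phi(s,t)$, and (4.9) completes the proof.

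If $\mu<c$, then $1/\lambda<c$ and $\xi:=a/(ce)<1$. In particular $1/\chi\le\sqrt{1+c}$. Use (4.8) with $e_1=0$, and then (4.11) with weight $c$:

$$\Psi\le\chi e\Big(c\xi\sqrt{1+c}+\frac1{1+c}\Big)\le\chi e(1+c\xi^2)\le\chi(\xi s+t)\le\Phi(s,t).$$

The second inequality holds because $\xi^2+\frac1{1+c}\ge\frac{2\xi}{\sqrt{1+c}}\ge\xi\sqrt{1+c}$. ∎

**Theorem 4.2.** Let $M$ be an $H_+$-matrix, let $0<\alpha\le1$ and $\gamma\ge0$, and suppose that $\rho_J<\nu^*$. For every $q$, Format III converges geometrically to $z^*$ from all $z^0$ sufficiently near $z^*$. It does so from every $z^0$ if any one of the following holds:

(1) $\gamma\ge\min\{2-\alpha,\ (8-\alpha)/6\}$, as is the case when $\gamma\ge4/3$;

(2) $\rho_J<3/4$;

(3) $(2\gamma-1)\rho_J<1$, as is the case when $\gamma\le1$;

(4) $Mz^*+q=0$.

**Proof.** Suppose first that some $\nu\in(\rho_J,1)$ satisfies $\gamma\le\Gamma$, and that either (4.2) or (4) holds. Put $\hat h^k=h^k-z^*$ and $\hat z^k=z^k-z^*$. Coordinate $i$ of these errors obeys the recursion of Lemma 4.1, with $x^*=z_i^*$ and $W=\alpha(Mz^*+q)_i$. Its inputs are

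$$(u,u')=\sum_{j<i}J_{ij}\,(\gamma\hat h_j-\delta\hat z_j,\ \alpha\hat h_j)+\sum_{j>i}J_{ij}\,(\alpha\hat z_j,\ \gamma S^{-1}\hat z_j-\delta\hat h_j).$$

Fix $K$. Let $X_j$ be the larger $N$-norm of the two pairs displayed for coordinate $j$, restricted to $0\le k\le K$.

Set the inputs to zero outside this range, add $c\hat z_i^0$ to $u_0$, and start the recursion from zero. It then reproduces $\hat h_i^0,\dots,\hat h_i^K$ and $\hat z_i^1,\dots,\hat z_i^{K+1}$. Lemma 4.1 gives

$$\nu X\le|J|X+C|\hat z^0|,$$

with $C$ independent of $K$ and $z^0$. Hence $X\le C(\nu I-|J|)^{-1}|\hat z^0|$. Since $\alpha^2\sum_{k=0}^K(\hat z_j^k)^2\le X_j^2$, Lemma 1.2 applies.

Such a $\nu$ with $\gamma\le\Gamma$ always exists: take $\nu=\nu^*$ if $\gamma>1$, and any $\nu\in(\rho_J,1)$ otherwise. This proves (4).

For $\gamma>1$, the choice $\nu=\nu^*$ gives $\lambda=\gamma-1$, so (1) is exactly (4.2). Under (2), with $\gamma>1$, take $\nu=\min\{\nu^*,3/4\}$. Then $\gamma\le\Gamma$, and (4.1) gives

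$$\lambda=\frac{1-\nu}\nu\cdot\frac{1+cm}{1+m}\ge\frac{1+c}6.$$

This proves (1) and (2) for $\gamma>1$. The case $\gamma\le1$ is covered by (3) below.

Next we prove local convergence. Consider the indices with $(Mz^*+q)_i>0$. By continuity, these entries of $h^k$ and $z^{k+1}$ vanish whenever $z^k$ lies in a small neighborhood of $z^*$. From $z^1$ on, and while the iterates stay there, the other entries follow Format III for a principal subproblem. That subproblem satisfies (4), and its Jacobi radius is at most $\rho_J$. The estimate of Lemma 1.2 keeps the iterates in the neighborhood when $z^0$ is close enough, and gives geometric convergence.

Finally, assume (3). Put $\vartheta=\max\{1,2\gamma-1\}$, so that $\vartheta\rho_J<1$. List the nonnegative iterates $z^1,h^1,z^2,\dots$ as $x^0,x^1,x^2,\dots$. Write $x^t=(cx^{t-1}+u^t)_+$ and $v^t=x^t-cx^{t-1}$. Then

$$u_i^t=-\alpha q_i+\sum_jJ_{ij}\eta_{ij}^t,\qquad \eta_{ij}^t\in\{\alpha x_j^{t-1},\ \gamma v_j^t+(1-\gamma)\alpha x_j^{t-1}\}.\tag{4.12}$$

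Also, $v_i^t=\max\{u_i^t,-cx_i^{t-1}\}$ lies between $u_i^t$ and $(u_i^t)_+$.

Let $\ell_i$ be the length of the smallest interval containing $0$, $\alpha x_i^0$ and $u_i^1,\dots,u_i^K$. By induction, this interval contains $\alpha x_i^t$ and $v_i^t$ for $t\le K$. Thus (4.12) gives $\ell\le\vartheta|J|\ell+\alpha(|q|+x^0)$, and the iterates are bounded.

Now let $A_i=\liminf u_i^t$ and $B_i=\limsup u_i^t$. If $B_i\ge0$, all limit points of $\alpha x_i^t$ and $v_i^t$ lie in $[A_i,B_i]$. If $B_i<0$, both sequences are eventually zero. So (4.12) gives $B-A\le\vartheta|J|(B-A)$, and hence $A=B$. The sequence $x^t$ therefore converges, and its limit solves (1.1). The local result makes the convergence geometric. ∎

**Corollary 4.3.** Take $\alpha=\omega(2-\omega)$ and $\gamma=\omega\in(0,2)$. Alternating Formats I and II of [9] converges from every initial vector for every $H_+$-matrix with $\rho_J<\nu^*$.

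**Proof.** For $\omega\le1$ use (3). For $\omega>1$ use (1), since $2-\alpha=1+(\omega-1)^2\le\omega$. ∎

## V. SHARPNESS AND NUMERICAL VALUES

For $\gamma\le1$, Theorem 4.2 already covers all $H_+$-matrices. For $\gamma>1$ the threshold is also best possible.

**Theorem 5.1.** Let $(\alpha,\gamma)$ lie in (P1) or (P2), with $\gamma>1$, and let $\nu>\nu^*$. There exist an $M$-matrix with $\rho_J<\nu$ and a vector $q$ for which Format III has orbits of least period two arbitrarily near $z^*$.

**Proof.** We seek errors $\hat h^k=(-1)^kh$ and $\hat z^k=(-1)^ky$ for the unprojected iteration. With $\xi_i=(h_i,y_i)^T$, the equations are

$$Q_0\xi_i=\sum_{j<i}J_{ij}Q_L\xi_j+\sum_{j>i}J_{ij}Q_U\xi_j,\tag{5.1}$$

where

$$Q_0=\begin{pmatrix}1&-c\\c&1\end{pmatrix},\quad Q_L=\begin{pmatrix}\gamma&-\delta\\-\alpha&0\end{pmatrix},\quad Q_U=\begin{pmatrix}0&\alpha\\\delta&\gamma\end{pmatrix}.$$

Put $m=c+\alpha\nu^*$ and $p=(1-m)/(1+m)$. In both families $0<m<1$, and in (P1) we have $p=-c$. By (2.3),

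$$Q_0-\nu^*Q_L=\begin{pmatrix}mp&p\\m&1\end{pmatrix}.$$

Thus $G=Q_0^{-1}Q_L$ has the eigenvalue $1/\nu^*$, with right eigenvector $r=(1,-m)^T$ and left eigenvector $lQ_0$, where $l=(1,-p)$. This eigenvalue is simple and strictly dominant, because

$$\det G=\frac{-\alpha\delta}{1+c^2}\le0,\qquad \operatorname{tr}G=\frac{\gamma-c\alpha+c\delta}{1+c^2}>0.$$

Consequently $Q_0^{-1}Q_U(\nu^*G)^{n-1}$ tends to a matrix of rank at most one with trace $lQ_Ur/(lQ_0r)$. This trace is nonzero. Indeed,

$$-\nu^*\,lQ_Ur=(m-c)(m-p)+p^2(1+m^2).$$

In (P1) the right side equals $m^2(1+p^2)$. In (P2) we have $0\le c<m$, and the right side, viewed as an affine function of $c$, is positive at $c=0$ and at $c=m$.

For large $n$, therefore, $Q_0^{-1}Q_UG^{n-1}$ has a real eigenvalue $\Lambda_n$ with $\tau_n:=|\Lambda_n|^{-1/n}\to\nu^*$. Fix $n$ with $\tau_n<\min\{\nu,1\}$. Let the nonzero entries of $J$ be

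$$J_{i,i-1}=\tau_n\quad(2\le i\le n),\qquad J_{1n}=\tau_n\operatorname{sign}\Lambda_n.$$

Take a real eigenvector $\xi_1$ for $\Lambda_n$, and put $\xi_i=(\tau_nG)^{i-1}\xi_1$. These vectors solve (5.1). Moreover $y\ne0$, since $y=0$ would give $h=\gamma Lh$ and hence $h=0$.

To remove a possible negative entry, replace each entry $a$ of $J$ by the block

$$\begin{pmatrix}a_+&(-a)_+\\(-a)_+&a_+\end{pmatrix},$$

and replace each $\xi_i$ by the pair $\xi_i,-\xi_i$. Equation (5.1) still holds. The new $J$ is $\tau_n$ times a permutation matrix with zero diagonal, so $M=I-J$ is an $M$-matrix with $\rho_J=\tau_n$.

Let $\mathbf 1$ be the vector of ones and take $q=-M\mathbf 1$, so that $z^*=\mathbf 1$. For small $\varepsilon>0$, the projections are inactive on the orbit $z^k=\mathbf 1+(-1)^k\varepsilon y$. ∎

Table I evaluates the thresholds. For both parameter choices shown, the entrywise comparison condition $|c|+(\gamma+|\delta|)\rho_J<1$ reduces to $\rho_J<(2-\omega)/\omega$. Convergence below the new thresholds is global, by Theorem 3.2 and Corollary 4.3.

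TABLE I. ADMISSIBLE VALUES OF $\rho_J$, ROUNDED TO THREE DECIMALS

| $\omega$ | Comparison bound | $\nu^*$ for $\alpha=\gamma=\omega$ | $\nu^*$ for $\alpha=\omega(2-\omega)$, $\gamma=\omega$ |
|---|---|---|---|
| 1.2 | 0.667 | 0.722 | 0.746 |
| 1.5 | 0.333 | 0.556 | 0.582 |
| 1.9 | 0.053 | 0.501 | 0.503 |

## VI. CONCLUSION

Projected SSOR has the same exact convergence domain over $H_+$-matrices as linear SSOR. For $0<\alpha\le1$, equation (2.3) gives the sharp threshold for local convergence of the alternating formats. It is also the global threshold under any of the four conditions of Theorem 4.2.

We have not settled global convergence when $Mz^*+q\ne0$ and

$$1<\gamma<\min\{2-\alpha,(8-\alpha)/6\},\qquad \max\{3/4,\,1/(2\gamma-1)\}\le\rho_J<\nu^*.$$

We have also not treated the equality $\rho_J=\nu^*$ in (P2), or parameters with $\alpha>1$ and $\gamma\ne\alpha$.
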